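\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\rvx}{\mathbf{x}}
\newcommand{\rvz}{\mathbf{z}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\mSigma}{\bm{\Sigma}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}

\title{Bounding the Total Correlation of Sampled Representations\\ by a Single Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{sampled} representation of a variational autoencoder can have bounded total correlation while that of its \textit{mean} representation is arbitrarily large. Cheng et al.\ (2020) explained this by an explicit bound, derived from a series of density and tail estimates. We replace those estimates by one pointwise inequality, which uses only the peak height of a normal density and $\log t\le t-1$. The resulting bound is stronger, and it holds for any mean representation with finite variance. We also correct the statement. The original proof rescales the covariance of the mean, and we show that this step loses generality: with no condition on scale, the printed inequality is false. We prove it exactly as printed under a weaker normalization than the original proof makes, and for every covariance once one constant is adjusted.
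\end{abstract}

A \textit{Variational Autoencoder} (VAE) \citep{kingma} gives each input two codes: a mean $\vmu$, and a sample $\rvz$ drawn from a normal distribution centered there. To encourage disentanglement, \citet{kim} and \citet{chen} penalize the total correlation (TC) of $\rvz$. The code used downstream, however, is usually $\vmu$, and \citet{locatello} observed that $\TC(\vmu)$ can rise while $\TC(\rvz)$ falls.

The main theorem of \citet{cheng} addresses this disparity. It considers $\vmu\sim\N(0,\mSigma)$ in $\R^D$ and sampling noise whose level in each coordinate lies between $c_1>0$ and $c_2$, and it asserts that
\begin{equation}\label{eq:target}
\TC(\rvz)\le C\,\frac{c_3^D}{c_1^D}\log\left(\frac{c_2}{c_1}\right)+C\,\frac{c_3^{D+2}}{c_1^{D+2}},
\end{equation}
where $c_3=\max(c_2,\sqrt D)$ and $C$ depends only on $D$. The proof rescales $\vmu$ so that $\mSigma$ has operator norm $\|\mSigma\|<1$. It bounds the joint density from above and the marginal densities from below, both inside and outside a ball. It then integrates, using error function estimates, spherical coordinates and repeated integration by parts.

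Two questions arise. Is it necessary to estimate the marginals and the tails? Is the rescaling harmless? The answer to both is no. This paper contributes the following:
\begin{itemize}
\item We prove in a few lines that $\TC(\rvz)\le\E|\rvz|^2/(2c_1^2)$. This gives (\ref{eq:target}) with $C=D$ whenever $\tr\mSigma\le D$, which includes the case $\|\mSigma\|<1$. For arbitrary $\mSigma$ it gives (\ref{eq:target}) with $c_3=\max(c_2,\sqrt{\tr\mSigma})$. Normality of $\vmu$ is not needed. (Section~\ref{sec:bound})
\item We show that (\ref{eq:target}), with the original $c_3$ and unrestricted $\mSigma$, is false for every $D\ge2$. We also show that the worst-case growth in $\tr\mSigma$ is logarithmic. (Section~\ref{sec:scale})
\end{itemize}

\section{Related Works}

The argument of \citet{cheng} is the only one we know to have been given for their theorem, and we have not seen the problem with the rescaling noted elsewhere. \citet{bonheme} give a complementary explanation of the disparity, tracing it to passive latent variables.

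\citet{chen}, refining \citet{hoffman}, split the average KL-divergence from the encoder to a factorized prior into a mutual information, the TC, and a sum of one-dimensional divergences. \citet{poole} write the TC of a mean-field encoder as a difference of mutual informations and bound each term variationally. Neither paper states (\ref{eq:target}), but either identity can be combined with the formula for the KL-divergence between normal distributions to give bounds like ours, with a somewhat better additive constant. Our proof needs no mutual information, no decomposition and no such formula.

The closest work in method is \citet{bobkov}. The idea of comparing a density with the normal density of the \emph{same maximum} is theirs. They also record the lower bound on entropy in terms of the maximum density (their Proposition~I.2), and the standard identity relating TC to the divergence from a product measure (their equation~14). Our inequality (\ref{eq:pointwise}) merges these two facts into one pointwise statement, using $\log t\le t-1$ as in the textbook proof of Gibbs' inequality. These tools are classical. What we add is the observation that they replace the whole argument for (\ref{eq:target}), together with the correction to its statement. None of the cited results is assumed in our proofs.

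\section{The Total Correlation of the Sampled Distribution}
\label{sec:bound}

We use the measure of dependence introduced by \citet{watanabe}.

\begin{definition}
For a random vector $\rvx$ in $\R^D$ with density $p$ and marginal densities $p_1,\dots,p_D$,
\[
\TC(\rvx):=\E\left[\log\frac{p(\rvx)}{\prod_j p_j(\rvx_j)}\right].
\]
\end{definition}

Throughout, $\mu$ and $z$ denote values of the random vectors $\vmu$ and $\rvz$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\mJ$ is the $D\times D$ matrix of ones.

\begin{theorem}\label{thm}
Let $\vmu$ be a random vector in $\R^D$ with mean zero and covariance $\mSigma$, for example $\vmu\sim\N(0,\mSigma)$. Let $\rvz|\mu\sim\N(\mu,\mSigma'(\mu))$, where $\mSigma'(\mu)=\mathrm{diag}(\sigma'_j(\mu)^2)$ and $0<c_1\le\sigma'_j(\mu)\le c_2$. Then
\begin{equation}\label{eq:main}
\TC(\rvz)\le\frac{\E|\rvz|^2}{2c_1^2}\le\frac{\tr\mSigma+Dc_2^2}{2c_1^2}.
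\end{equation}
Consequently, (\ref{eq:target}) holds with $C=D$ for every $c_3\ge\max(c_2,\sqrt{\tr\mSigma})$. In particular, it holds with $c_3=\max(c_2,\sqrt D)$ if $\tr\mSigma\le D$.
\end{theorem}

Appendix~\ref{app:thm} contains the complete proof. The idea is that noise of width at least $c_1$ caps the density of $\rvz$, however concentrated $\vmu$ may be. The marginals in the definition of TC need no estimate, because replacing them by any other densities can only increase the expectation. We replace them by the density of $\N(0,c_1^2)$, whose normalizing constants cancel the cap exactly.

The bound (\ref{eq:main}) involves the variances of $\vmu$ and nothing about the dependence between its coordinates. This is the sense in which \citet{cheng} call $\TC(\rvz)$ independent of $\TC(\vmu)$, and it yields their disparity. Indeed, for $\rvx\sim\N(0,A)$ with $A$ positive definite, $\E[\rvx^\top A^{-1}\rvx]=D$, so $\E\log p(\rvx)=-\frac12\log((2\pi e)^D\det A)$. Applying this also to each marginal gives the familiar formula
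\begin{equation}\label{eq:gauss}
\TC(\rvx)=\frac12\log\frac{\prod_jA_{jj}}{\det A}.
\end{equation}
Now take $D\ge2$ and $\vmu\sim\N(0,(1-\rho)\mI+\rho\mJ)$. As $\rho\uparrow1$, the diagonal entries stay equal to $1$ and the determinant tends to $0$. Hence $\TC(\vmu)\to\infty$, while $\TC(\rvz)\le D(1+c_2^2)/(2c_1^2)$ throughout.

Since TC is invariant under translation, the theorem applies to every $\vmu$ with finite variance. This includes the compactly supported and rapidly decaying distributions that \citet{cheng} mention as extensions.

\textbf{Standard deviations or variances: }The proof in \citet{cheng} treats $c_1,c_2$ as bounds on standard deviations, as we do, whereas the wording of their statement makes them bounds on variances. Theorem~\ref{thm} covers that reading too. Applying (\ref{eq:main}) with $\sqrt{c_1},\sqrt{c_2}$ gives $\TC(\rvz)\le(\tr\mSigma+Dc_2)/(2c_1)$. For $\tr\mSigma\le D$ and $c_3=\max(c_2,\sqrt D)$, this is at most $Dc_3/c_1\le D(c_3/c_1)^{D+2}$, so (\ref{eq:target}) again holds with $C=D$.

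\section{The Scale of the Mean Distribution}
\label{sec:scale}

Theorem~\ref{thm} involves the size of $\mSigma$, while the printed statement of \citet{cheng} does not. No proof can remove this dependence.

\begin{proposition}\label{prop:counter}
Let $D\ge2$, $a>0$, $\vmu\sim\N(0,\mI+a\mJ)$ and $\rvz|\mu\sim\N(\mu,\mI)$. Then
\[
\TC(\rvz)\ge\frac{D-1}{2}\log\left(1+\frac a2\right)-\frac12\log D.
\]
\end{proposition}

The computation is in Appendix~\ref{app:counter}. Here $c_1=c_2=1$ under either reading. With $c_3=\max(c_2,\sqrt D)$, the right side of (\ref{eq:target}) therefore depends on $D$ alone, while the left side tends to infinity with $a$.

The discrepancy comes from the rescaling. Replacing $\vmu$ by $\lambda\vmu$ preserves $\TC(\vmu)$, but in general changes $\TC(\rvz)$ if the noise is left as it is. If $\rvz$ is rescaled as well, then $c_1,c_2$ become $\lambda c_1,\lambda c_2$. Taking $\lambda=\|\mSigma\|^{-1/2}$, we see that what the normalized case implies for general $\mSigma$ is (\ref{eq:target}) with
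\[
c_3=\max\left(c_2,\sqrt{D\|\mSigma\|}\right).
\]
Since $\tr\mSigma\le D\|\mSigma\|$, Theorem~\ref{thm} contains this statement. The explanation of the disparity is unaffected, because it varies only the off-diagonal entries of $\mSigma$.

Using a wider normal density in the proof of Theorem~\ref{thm} gives an upper bound of the same order as the example (see Appendix~\ref{app:log}).

\begin{proposition}\label{prop:log}
Under the assumptions of Theorem~\ref{thm},
\[
\TC(\rvz)\le\frac D2+\frac D2\log\frac{\tr\mSigma+Dc_2^2}{Dc_1^2}.
\]
\end{proposition}

For the example in Proposition~\ref{prop:counter} this equals $\frac D2+\frac D2\log(2+a)$, so the ratio of the upper and lower bounds tends to $D/(D-1)$ as $a\to\infty$.

\section{Conclusion}

The TC of a sampled representation is bounded because its density and its second moment are bounded. One comparison with a normal density turns these two facts into the inequality of \citet{cheng}, with an explicit constant and without assuming that the mean is normal. The bound must depend on the scale of the mean representation, but it is uniform in the dependence between the coordinates.

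\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm}}
\label{app:thm}

\begin{theorem*}[Theorem \ref{thm} restated]
Let $\vmu$ have mean zero and covariance $\mSigma$, and let $\rvz|\mu\sim\N(\mu,\mathrm{diag}(\sigma'_j(\mu)^2))$ with $0<c_1\le\sigma'_j(\mu)\le c_2$. Then
\[
\TC(\rvz)\le\frac{\E|\rvz|^2}{2c_1^2}\le\frac{\tr\mSigma+Dc_2^2}{2c_1^2},
\]
and (\ref{eq:target}) holds with $C=D$ for every $c_3\ge\max(c_2,\sqrt{\tr\mSigma})$.
\end{theorem*}

\begin{proof}
Let $g$ be the density of $\N(0,c_1^2)$ on $\R$. Every conditional density $p(z|\mu)$ is positive and at most $(2\pi c_1^2)^{-D/2}$. The same is true of their average $p(z)$, so
\[
0<p(z)\le(2\pi c_1^2)^{-D/2}=e^{|z|^2/(2c_1^2)}\prod_j g(z_j).
\]
Divide by $\prod_jp_j(z_j)$, take logarithms, and use $\log t\le t-1$:
\begin{equation}\label{eq:pointwise}
\log\frac{p(z)}{\prod_jp_j(z_j)}\le\frac{|z|^2}{2c_1^2}+\sum_j\left(\frac{g(z_j)}{p_j(z_j)}-1\right).
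\end{equation}
At $z=\rvz$, each term of the sum is integrable with mean $\int g-1=0$, and
\[
\E|\rvz|^2=\E|\vmu|^2+\sum_j\E[\sigma'_j(\vmu)^2]\le\tr\mSigma+Dc_2^2.
\]
Taking expectations in (\ref{eq:pointwise}) therefore proves the first claim.

If $c_3\ge\max(c_2,\sqrt{\tr\mSigma})$, then $c_3/c_1\ge1$, and so
\[
\TC(\rvz)\le\frac{D+1}{2}\,\frac{c_3^2}{c_1^2}\le D\,\frac{c_3^{D+2}}{c_1^{D+2}}.
\]
The remaining term of (\ref{eq:target}) is nonnegative because $c_2\ge c_1$.
\end{proof}

\section{Proof of Proposition \ref{prop:counter}}
\label{app:counter}

\begin{proposition*}[Proposition \ref{prop:counter} restated]
If $D\ge2$, $a>0$, $\vmu\sim\N(0,\mI+a\mJ)$ and $\rvz|\mu\sim\N(\mu,\mI)$, then $\TC(\rvz)\ge\frac{D-1}{2}\log(1+\frac a2)-\frac12\log D$.
\end{proposition*}

\begin{proof}
We have $\rvz\sim\N(0,2\mI+a\mJ)$. This covariance has diagonal entries $2+a$. Its eigenvalues are $2+Da$, once, and $2$, with multiplicity $D-1$. By (\ref{eq:gauss}) and $2+Da\le D(2+a)$,
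\[
\TC(\rvz)=\frac12\log\frac{(2+a)^D}{2^{D-1}(2+Da)}\ge\frac12\log\frac{(1+a/2)^{D-1}}{D}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:log}}
\label{app:log}

\begin{proposition*}[Proposition \ref{prop:log} restated]
Under the assumptions of Theorem~\ref{thm}, put $s=\sqrt{c_2^2+\tr\mSigma/D}$. Then $\TC(\rvz)\le D/2+D\log(s/c_1)$.
\end{proposition*}

\begin{proof}
Let $g$ now be the density of $\N(0,s^2)$. Then
\[
p(z)\le(2\pi c_1^2)^{-D/2}=(s/c_1)^D\,e^{|z|^2/(2s^2)}\prod_jg(z_j),
\]
and hence
\[
\log\frac{p(z)}{\prod_jp_j(z_j)}\le D\log\frac{s}{c_1}+\frac{|z|^2}{2s^2}+\sum_j\left(\frac{g(z_j)}{p_j(z_j)}-1\right).
\]
At $z=\rvz$ the sum again has mean zero, and $\E|\rvz|^2\le Ds^2$. Taking expectations gives the claim.
\end{proof}

\end{document}
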